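# A Multistage View on Random $q$-SAT: Satisfiability Thresholds for Large $q$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Multistage $q$-SAT on random instances. A window of $m$ clauses slides over a stream of $N$ random clauses on $n$ variables. Every window has to be satisfied, and at most $d$ variables may change between consecutive windows. For large $q$ and polynomially bounded $N$, we determine the satisfiability threshold up to a factor $1\pm\varepsilon$ for all $1\le d\le n/2$ outside a constant-factor range around $n/q$. Once $N\ge(1+\varepsilon)2^qn\ln2$, the critical density $m/n$ is $2^q h(\max\{d/n,1/q\})$, where $h$ is the binary entropy. Thus, for $d$ well below $n/q$, solutions cease to exist at density about $2^q\ln q/q$, the algorithmic barrier of ordinary random $q$-SAT. Below this density, we compute in polynomial time a solution with one change per stage, or online a solution with $O(\log n)$ changes per stage.

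## 1 Introduction

In the multistage model [7, 11], one solves a sequence of instances while keeping consecutive solutions close. Fluschnik [9] brought satisfiability into this model.

> **Multistage $q$-SAT**
>
> **Input:** A sequence $\Phi=(\phi_1,\dots,\phi_\tau)$ of $q$-CNF formulas on $n$ variables and an integer $d\ge0$.
>
> **Question:** Is there a *solution*, that is, a sequence $f_1,\dots,f_\tau$ of truth assignments such that each $f_t$ satisfies $\phi_t$ and consecutive assignments differ in at most $d$ variables?

He showed that the problem is NP-hard already for $q=2$ and $d=1$, and he concluded by pointing to randomized and heuristic approaches. We ask when a typical instance has a solution and when one can be found.

Let $C_1,\dots,C_N$ be independent, uniformly random clauses of length $q$, and let $1\le m\le N$. The *sliding-window instance* $\Phi(n,m,N)$ has $\tau=N-m+1$ stages
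$$\phi_t=C_t\wedge C_{t+1}\wedge\dots\wedge C_{t+m-1}.$$
In each stage, one clause arrives and the oldest one leaves.

**Motivation.** For large $q$, ordinary random $q$-SAT has two well-known critical densities. Satisfying assignments exist up to density $m/n\approx2^q\ln2$ [2, 6]. The known polynomial-time algorithms find them only up to $m/n\approx 2^q\ln q/q$ [4]. At this second density the solution space shatters [1], and it is called the *algorithmic barrier*.

Shattering is a property of most satisfying assignments. It does not exclude a multistage solution, which may consist of rare assignments and may be chosen with knowledge of all future clauses. Conversely, an algorithm for a single formula need not be able to follow a changing one through many complete renewals of its clauses. So neither density immediately tells us how many changes per stage an evolving formula requires.

**Our Contributions.** Let $h$ be the binary entropy function in nats, and put
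$$m^*:=2^qn\cdot h\bigl(\max\{d/n,\,1/q\}\bigr),\qquad N^*:=2^qn\ln2 .$$

**Theorem 1.1.** *For all $\varepsilon\in(0,1)$ and $a\in\mathbb N$ there are $c,K,q_0>0$ such that the following holds for every fixed $q\ge q_0$ as $n\to\infty$. Let $N\le n^a$, and let $1\le d\le cn/q$ or $Kn/q\le d\le n/2$. With high probability, $(\Phi(n,m,N),d)$ is*

1. *a yes-instance if $m\le(1-\varepsilon)m^*$ or $N\le(1-\varepsilon)N^*$, and*
2. *a no-instance if $m\ge(1+\varepsilon)m^*$ and $N\ge(1+\varepsilon)N^*$.*

| Allowed changes | Critical density $m/n$ | Below it | Above it |
|---|---|---|---|
| $1\le d\le cn/q$ | $(1\pm\varepsilon)\,2^q\ln q/q$ | a solution is found in polynomial time (Thm. 5.1) | no solution (Thm. 3.1) |
| $Kn/q\le d\le n/2$ | $(1\pm\varepsilon)\,2^qh(d/n)$ | a solution exists (Thm. 4.1) | no solution (Thm. 3.1) |

*Table 1: Overview for large $q$ and $(1+\varepsilon)N^*\le N\le n^a$.*

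We point out three consequences, each up to factors $1\pm\varepsilon$ and under the assumptions of the theorem.

- For long streams and $1\le d\le cn/q$, the algorithmic barrier of the single-stage problem is the satisfiability threshold of the multistage problem. One change per stage is as good as $cn/q$ changes, and efficient algorithms reach the threshold.
- Above $m^*$, allowing changes does not help. Solutions exist only for streams so short that a single assignment satisfies all of their clauses.
- For $d\ge Kn/q$, the threshold follows the entropy curve up to the single-stage threshold $2^q\ln2$.

For $d$ of order $n/q$, we determine the threshold only up to a constant factor (Remark 5.7).

**Related Work.** Multistage satisfiability and the related multistage 2-coloring problem have been studied in the worst case [9, 10]. We know of no earlier threshold result for random multistage formulas. Haeupler et al. [12] maintain a satisfying assignment under adversarial updates, provided that every clause shares variables with fewer than about $2^q/e$ others. This degree corresponds to a density of order $2^q/q^2$. Wang et al. [15] study paths of single flips between satisfying assignments of one fixed random formula.

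Our proofs build on three lines of work.

Section 3 is closest to Bresler and Huang [3], who, following Wein [16], showed that low-degree algorithms fail above density $4.911\cdot2^q\ln q/q$; see also [13]. Weighing conditional entropy against the number of forbidden sign patterns is their idea, and Lemmas 3.2 and 3.3 adapt their estimates. We add a selection of stages that applies to arbitrary solutions and gives the sharp constants in both $m^*$ and $N^*$.

Section 4 uses the weighted second moment method of Achlioptas and Peres [2] and the idea of quiet planting [1, 14]. Clause distributions with vanishing low-order correlations appear in [8]. We use such distributions to plant a whole walk of polynomial length.

Section 5 takes two ideas from Coja-Oghlan's algorithm Fix [4]: flipping variables on which no clause depends, and satisfying the few remaining clauses by a matching. We make this process sustainable over polynomially many stages, using single flips only.

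## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $\omega:=\ln q/q$. The clause length $q$ is fixed and $n$ is sufficiently large. *With high probability* (w.h.p.) means with probability tending to one as $n\to\infty$.

**Satisfiability.** Assignments are vectors in $\{0,1\}^n$. A clause is an ordered $q$-tuple of literals, with repetitions allowed. We identify it with a pair $(I,u)\in[n]^q\times\{0,1\}^q$. An assignment $f$ falsifies $(I,u)$ if and only if its *pattern* $f(I):=(f(i_1),\dots,f(i_q))$ equals $u$.

**Observation 2.1.** *A yes-instance remains one if we increase $d$, decrease $m$ while keeping the stream, or shorten the stream while keeping $m$.*

**Entropy.** We use $h(x)\le x\ln(e/x)$ and, for $x\le1/2$,
$$\max\{x,\;x\ln(1/x)\}\le h(x)\le2x\ln(1/x).$$
The *type* of a list $Y=(y_1,\dots,y_\ell)$ of assignments is the distribution of the column $Y(i)=(y_1(i),\dots,y_\ell(i))$ for uniform $i\in[n]$. Entropies such as $H(Y)$ and $H(f\mid Y)$ refer to this choice of $i$. There are at most $(n+1)^{2^\ell}$ types, and at most $e^{nH(Y)}$ lists have the type of $Y$. Moreover, $\binom nd\ge e^{nh(d/n)}/(n+1)$. See [5] for these facts.

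**Poisson Formulas.** For a nonnegative function $\mu$ on clauses, $\mathrm{Po}(\mu)$ is the distribution of the formula that contains each clause $C$ independently $\mathrm{Poisson}(\mu(C))$ times. We call $\mu$ the *intensity* and $\sum_C\mu(C)$ its *mass*. If we cut an infinite random stream into pieces of independent Poisson lengths, then the pieces are independent Poisson formulas of constant intensity. We extend $C_1,\dots,C_N$ by further random clauses whenever needed.

## 3 From Yes to No: Dense Windows

This section proves the negative part of Theorem 1.1. Let $\psi(b):=b/(1-e^{-b})$. This function is increasing and tends to $1$ as $b\to0$.

**Theorem 3.1.** *Let $\varepsilon\in(0,1)$ and $N\ge(1+\varepsilon)N^*$. Then $(\Phi(n,m,N),d)$ is a no-instance with probability $1-e^{-\Omega(n)}$ in each of the following cases.*

1. *$Kn/q\le d\le n/2$ and $m\ge(1+\varepsilon)2^qn\,h(d/n)$, where $K=K(\varepsilon)$ and $q\ge q_0(\varepsilon)$.*
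2. *$d\le\beta n/q$ and $m\ge(1+\varepsilon)\psi(\beta)\,2^qn\omega$, where $\beta>0$ is constant and $q\ge q_0(\varepsilon,\beta)$.*

We show that every solution contains a few assignments that forbid more clauses than their joint entropy can pay for. By Observation 2.1, we may take $m$ and $N$ to be the smallest integers allowed. Put
$$\eta:=\varepsilon/10,\qquad\alpha:=m/(2^qn),\qquad\theta:=\lfloor\eta m\rfloor .$$
Then $\omega\le\alpha\le2$, $\theta\ge\eta m/2$, and $N\le2^{q+1}n$.

### 3.1 Checkpoints

A *sketch* is a list of $\ell\le q$ *checkpoints* $(t_i,y_i)$. Here $y_i$ is an assignment, $1=t_1\le\dots\le t_\ell\le\tau$, and $t_i-t_{i-1}\le m$. The sketch is *valid* if each $y_i$ satisfies $\phi_{t_i}$.

The *cost* of checkpoint $i$ is $H(y_i\mid y_1,\dots,y_{i-1})$. If $i\ge2$ and $t_i-t_{i-1}\le\theta$, then its *novelty* is
$$\gamma_i:=\Pr_I\bigl[y_i(I)\ne y_j(I)\text{ for all }j<i\text{ with }t_j>t_i-m\bigr],$$
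where $I\in[n]^q$ is uniform. Otherwise $\gamma_i:=0$. The *balance* of the sketch is
$$\Delta:=H(y_1,\dots,y_\ell)-\frac{t_\ell+m-1}{2^qn}-(1-\eta)\alpha\sum_i\gamma_i .$$

**Lemma 3.2.** *With probability $1-e^{-\Omega(n)}$, no valid sketch has $\Delta\le-\eta$.*

*Proof.* Fix a sketch. For $s\le t_\ell+m-1$, let $A_s$ be the set of checkpoints $i$ with $t_i\le s<t_i+m$. This is a nonempty interval. Let $R_s$ be the expected number of distinct patterns $y_i(I)$ with $i\in A_s$. The clause $C_s$ is satisfied by all these $y_i$ with probability $1-2^{-q}R_s$.

The first element of $A_s$ contributes $1$ to $R_s$, and each further element $i$ contributes at least $\gamma_i$. If $\gamma_i>0$, then $i-1$ and $i$ both lie in $A_s$ for at least $(1-\eta)m$ values of $s$. Hence the sketch is valid with probability at most
$$\exp\Bigl(-2^{-q}\sum_sR_s\Bigr)\le\exp\bigl(n\Delta-nH(y_1,\dots,y_\ell)\bigr).$$
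The balance depends only on the stages and the type, for which there are polynomially many choices. Each choice with $\Delta\le-\eta$ contributes at most $e^{-\eta n}$ to the expected number of valid sketches. ∎

**Lemma 3.3.** *Let $Y$ be a list of at most $q$ assignments, and suppose $H(f\mid Y)\ge B\omega$. Then*
$$\Pr_I\bigl[f(I)=y(I)\text{ for some }y\in Y\bigr]\le\zeta(B):=e^{2-B/4}+1/q .$$

*Proof.* For $i\in[n]$, let $p(i)$ be the fraction of indices $i'$ with $f(i')=f(i)$ among those with $Y(i')=Y(i)$. Put $s(i):=-\ln p(i)$ and $S:=\sum_{j=1}^q s(i_j)$. Note that $\mathbb E\,s=H(f\mid Y)$.

Condition on the columns $Y(i_1),\dots,Y(i_q)$. This fixes the at most $q$ patterns $y(I)$. Each value of $f(I)$ then determines $S$ and has conditional probability $e^{-S}$. Thus the event in the lemma occurs together with $S\ge2\ln q$ with probability at most $q\cdot q^{-2}$.

It remains to bound $\Pr[S<2\ln q]$. Since $f$ takes two values, $\Pr[s>x]\le e^{-x}$ for $x\ge\ln2$. Truncating $s$ at $2\ln q$ therefore lowers its mean by at most $q^{-2}$. So the independent variables $\xi_j:=\min\{1,s(i_j)/(2\ln q)\}$ satisfy $\sum_j\mathbb E\xi_j\ge(B-1)/2$. Using $e^{-x}\le1-x/2$ on $[0,1]$, we get
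$$\Pr[S<2\ln q]\le\Pr\Bigl[\sum_j\xi_j<1\Bigr]\le e\prod_j\mathbb Ee^{-\xi_j}\le e^{2-B/4}.\qquad∎$$

### 3.2 From a Solution to a Sketch

Let $f_1,\dots,f_\tau$ be a solution. Both constructions below select checkpoints $(t,f_t)$, beginning with $t=1$. They stop as soon as stage $\tau$ is selected or there are $q$ checkpoints.

**Construction 3.4 (Case 1).** Choose $B=B(\varepsilon)\ge1$ with $\zeta(B)\le\eta$ for large $q$, and put $K:=4B/\eta^2$.

Let $Y$ be the list selected so far, ending at stage $t'$. In one *step*, select the first $t>t'$ such that $H(f_t\mid Y)>B\omega$ or $t=\min\{t'+\theta,\tau\}$. The step is a *move* if the first condition holds, and a *wait* otherwise. ⋄

For small $d$, we cannot afford a cost of $B\omega$ in every step. We pay it only once per block of many steps.

**Construction 3.5 (Case 2).** Choose the following constants, depending only on $\varepsilon$ and $\beta$:

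- $\delta\in(0,\eta^2/4]$ with $\psi(\beta+\delta)\le(1+\eta^2)\psi(\beta)$;
- $B\ge1$ with $\zeta(B)\le\eta(1-e^{-\delta})$ for large $q$;
- $J:=\lceil B/(\eta^2\delta)\rceil$.

The sketch consists of *blocks*, each with one *initial* checkpoint followed by $J$ steps. The last block may be incomplete.

Consider a block with initial assignment $z$. Let $D_t:=\{i: f_t(i)\ne z(i)\}$, and let $U$ be the union of the sets $D_t$ over the checkpoints selected in this block so far. Let $t'$ be the last selected stage. In one step, select the first $t>t'$ such that $|D_t\setminus U|\ge\delta n/q$ or $t=\min\{t'+\theta,\tau\}$. Again the step is a move if the first condition holds, and a wait otherwise.

When a block ends at stage $t'$, let $Y$ be the list of all assignments selected so far. The next block begins at the **last** stage $t\in[t',\min\{t'+m,\tau\}]$ with $H(f_t\mid Y)\le B\omega$. Such a stage exists because $t'$ qualifies. ⋄

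**Lemma 3.6.** *There is $\sigma>0$, independent of $q$, such that the following holds for large $q$. The costs of all checkpoints but the first can be charged to the steps so that each wait is charged at most $\eta^2\alpha/2$, and each move $i$ at most $(1-\eta)\alpha\gamma_i-\sigma\omega$.*

*Proof. Case 1.* Each step is charged its own cost. For $q\ge K^2$ we have $h(d/n)\ge(K/q)\ln(q/K)\ge K\omega/2$. Hence $B\omega\le\eta^2h(d/n)/2\le\eta^2\alpha/2$, which settles the waits.

A move at stage $t$ has $H(f_{t-1}\mid Y)\le B\omega$ and $H(f_t\mid f_{t-1})\le h(d/n)$. Its cost is therefore at most
$$(1+\eta^2)h(d/n)\le\frac{1+\eta^2}{1+10\eta}\,\alpha\le(1-3\eta)\alpha\le(1-\eta)^2\alpha-\eta\omega .$$
By Lemma 3.3, its novelty is at least $1-\eta$. So $\sigma=\eta$ works.

*Case 2.* Consider a step at stage $t$, and write $|D_t\setminus U|=bn/q$. Then $b<\delta$ for a wait and $\delta\le b\le\beta+\delta$ for a move.

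Membership of an index in $U$ is determined by its column in the earlier checkpoints. Outside $U$, the assignment $f_t$ is determined by $z$ and the indicator of $D_t\setminus U$. So the step costs at most
$$h(b/q)+\frac{|U|}{n}\ln2\le b\omega+\frac{1+J(\beta+\delta)}q .$$
Each initial checkpoint other than the first costs at most $B\omega$. We spread this cost evenly over the $J$ steps of the preceding block. For large $q$, a step is then charged at most $(b+2\eta^2\delta)\omega$. For a wait, this is at most $2\delta\omega\le\eta^2\alpha/2$.

Now consider a move $i$ at stage $t$. If $I$ meets $D_t\setminus U$, then $f_t(I)$ differs from all earlier patterns of the same block. This happens with probability at least $1-e^{-b}$.

Let $Y$ list the assignments of the earlier blocks, if there are any. By the choice of the initial checkpoint, either $H(f_t\mid Y)>B\omega$, or all checkpoints of $Y$ lie more than $m$ stages before $t$. In the first case Lemma 3.3 applies, and in the second $Y$ does not affect the novelty. Thus
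$$\gamma_i\ge1-e^{-b}-\zeta(B)\ge\frac{(1-\eta)b}{\psi(b)}\ge\frac{(1-\eta)b}{(1+\eta^2)\psi(\beta)} .$$
Since $\alpha\ge(1+10\eta)\psi(\beta)\omega$ and $\eta\le1/10$, we obtain $(1-\eta)\alpha\gamma_i\ge(1+5\eta)b\omega$. The charge is at most $(1+2\eta^2)b\omega$, so $\sigma=\eta\delta$ works. ∎

*Proof of Theorem 3.1.* The sketch obtained from a solution is valid. By Lemma 3.2, it suffices to show that its balance is at most $-\eta$.

The first checkpoint costs at most $\ln2$. All waits except possibly the last advance by $\theta$ stages, so the waits are charged at most $\eta t_\ell/(2^qn)+\eta^2$ in total. If there are $M$ moves, the chain rule and Lemma 3.6 give
$$\Delta\le\ln2+\eta^2-(1-\eta)\frac{t_\ell+m-1}{2^qn}-\sigma\omega M .$$

If $t_\ell=\tau$, then $t_\ell+m-1=N$, and so $\Delta\le\eta^2-8\eta\ln2\le-\eta$.

Otherwise there are $q$ checkpoints, of which at least $(q-1)/2$ are steps. At most $1+N/\theta\le1+4/(\eta\omega)$ steps are waits. For large $q$ this leaves $M\ge q/4$ moves, and $\Delta\le1-(\sigma/4)\ln q\le-\eta$. ∎

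## 4 Many Allowed Changes: Planting a Walk

We now show that the first case of Theorem 3.1 is tight.

**Theorem 4.1.** *For all $\varepsilon\in(0,1)$ and $a\in\mathbb N$ there are $K,q_0$ such that the following holds for $q\ge q_0$. If $Kn/q\le d\le n/2$, $m\le(1-\varepsilon)2^qn\,h(d/n)$, and $N\le n^a$, then $(\Phi(n,m,N),d)$ is a yes-instance w.h.p.*

We plant a random walk in the stream, one assignment at a time. Each planting must change the distribution so little that it can be repeated $n^a$ times. It must also raise no intensity by much, so that the next assignment can be planted too. The following proposition gives both properties.

**Proposition 4.2.** *For all $\varepsilon,\eta\in(0,1)$ and $a\in\mathbb N$ there is $K$ such that the following holds whenever $Kn/q\le d\le(1-\varepsilon)n/2$. For each pair $z,y$ of assignments at distance $d$, there is a function $w_{z,y}$ from clauses to $[0,1+\eta]$ with these properties.*

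1. *It vanishes on all clauses falsified by $y$.*
2. *Let $\mu$ be a constant intensity of mass at most $(1-\varepsilon)2^qn\,h(d/n)$. For fixed $z$ and uniform $y$ at distance $d$ from $z$, the mixture $\mathbb E_y\mathrm{Po}(\mu w_{z,y})$ has total variation distance $O(n^{-a-1})$ from $\mathrm{Po}(\mu)$.*

Put $\rho:=d/n$. We need one inequality.

**Lemma 4.3.** *Let $0<\rho\le(1-\varepsilon)/2$. Let $\mathcal I(\kappa)$ be the mutual information of two $\mathrm{Bernoulli}(\rho)$ variables with correlation coefficient $\kappa$. There is $r_0=r_0(\varepsilon)$ such that, for all $r\ge r_0$,*
$$\mathcal I(\kappa)\ge h(\rho)\kappa^2/8\qquad\text{and}\qquad\mathcal I(\kappa)\ge(1-\varepsilon/4)\,h(\rho)\,|\kappa|^r .$$

*Proof.* Both variables equal one with probability $\rho^2(1+s)$, where $s:=\kappa(1-\rho)/\rho\ge-1$. In particular, $\kappa\ge-(1-\varepsilon)$. Let $F(s):=(1+s)\ln(1+s)-s\ge0$. The mutual information is a sum of four terms $p\,F(p'/p-1)$, one per outcome, where $p'$ is the joint probability and $p$ is the product of the marginals. Hence $\mathcal I(\kappa)\ge\rho^2F(s)$.

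If $\kappa<0$, then $F(s)\ge s^2/2$ gives $\mathcal I(\kappa)\ge\kappa^2/8$. If $\kappa\ge0$, then $F(s)\ge(s/2)\ln(1+s)$, and $\ln(1+s)\ge\kappa\ln(1/\rho)$ by concavity. This gives $\mathcal I(\kappa)\ge\kappa^2\rho\ln(1/\rho)/4$. In both cases the first inequality follows.

For the second, let $0<\delta\le\varepsilon/2$. If $\kappa\ge1-\delta$, then the variables differ with probability at most $2\delta\rho$. Therefore
$$h(\rho)-\mathcal I(\kappa)\le h(2\delta\rho)\le2\delta\Bigl(1+\ln\frac e{2\delta}\Bigr)h(\rho).$$
Choose $\delta=\delta(\varepsilon)$ so that the right side is at most $\varepsilon h(\rho)/4$. In the remaining case $|\kappa|\le1-\delta$, and the first inequality suffices once $(1-\delta)^{r-2}\le1/8$. ∎

By negating variables, we may assume $z=0$. Then $y$ has exactly $d$ ones, and for uniform $I$ the entries of $y(I)$ are independent $\mathrm{Bernoulli}(\rho)$ variables.

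**Construction 4.4.** Fix an integer $r\ge\max\{r_0(\varepsilon),6a+9\}$. Choose $K\ge r$ so large that $p:=e^{-K/(2r)}$ satisfies $p/(1-p)\le\eta$ and $(1-p)^{-r}\le1+\varepsilon/2$. The assumption on $d$ implies $q\ge K$.

Split $[q]$ into groups $G_1,\dots,G_r$ of size at least $q/(2r)$. For $u\in\{0,1\}^q$, let $p_j(u)$ be the probability that independent $\mathrm{Bernoulli}(\rho)$ bits agree with $u$ on $G_j$. Then $p_j(u)\le(1-\rho)^{|G_j|}\le p$. Define
$$g_y(I,u):=\prod_{j=1}^r\frac{\mathbf 1[\,y(I)\text{ agrees with }u\text{ on }G_j\,]-p_j(u)}{1-p_j(u)},\qquad w_{0,y}:=1-g_y .\qquad⋄$$

*Proof of Proposition 4.2.* Each factor of $g_y$ equals $1$ in case of agreement and lies in $[-\eta,0]$ otherwise. Hence $g_y=1$ on the clauses falsified by $y$, and $|g_y|\le\eta$ on all others. This gives the range of $w_{0,y}$ and the first property.

Let $L_y$ be the density of $\mathrm{Po}(\mu w_{0,y})$ with respect to $\mathrm{Po}(\mu)$. On a formula with $k_C$ copies of each clause $C$, it equals $\prod_Ce^{\mu g_y(C)}(1-g_y(C))^{k_C}$. The Poisson generating function yields
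$$\mathbb E_{\mathrm{Po}(\mu)}[L_yL_{y'}]=e^{Q(y,y')},\qquad Q(y,y'):=\mu\sum_Cg_y(C)g_{y'}(C).$$
So the $\chi^2$-divergence of the mixture from $\mathrm{Po}(\mu)$ is $\mathbb E_{y,y'}e^{Q(y,y')}-1$, with $y$ and $y'$ independent.

Fix $y,y'$, and let $\kappa$ be the correlation coefficient of $y(i)$ and $y'(i)$ for uniform $i\in[n]$. For fixed $u$, the $j$th factor of $g_y$ is a function $\varphi$ of the bits of $y(I)$ in $G_j$. It has mean zero and second moment $p_j(u)/(1-p_j(u))$. Expanding $\varphi$ in the orthonormal basis of products of standardized bits gives
$$\bigl|\mathbb E_I[\varphi(y(I))\varphi(y'(I))]\bigr|=\Bigl|\sum_{\emptyset\ne S\subseteq G_j}\hat\varphi(S)^2\kappa^{|S|}\Bigr|\le\frac{|\kappa|\,p_j(u)}{1-p}.$$
The groups are independent, and $\sum_u\prod_jp_j(u)=1$. Moreover, $\mu n^q\le(1-\varepsilon)nh(\rho)$. With Lemma 4.3 we get
$$|Q(y,y')|\le(1-\varepsilon/2)\,nh(\rho)|\kappa|^r\le(1-\varepsilon/4)\,n\,\mathcal I(\kappa).$$

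There are at most $n+1$ possible values of $\kappa$. By the bounds on types, each has probability at most $(n+1)^2e^{-n\mathcal I(\kappa)}$. We use the first bound on $Q$ when $|\kappa|\le n^{-1/3}$ and the second otherwise. This gives
$$\chi^2\le\exp(n^{1-r/3})-1+(n+1)^3\exp\bigl(-\varepsilon h(\rho)n^{1/3}/32\bigr)=O(n^{-2a-2}),$$
since $h(\rho)\ge h(1/q)$. The total variation distance is at most $\sqrt{\chi^2}$. ∎

*Proof of Theorem 4.1.* Let $\bar m:=(1-\varepsilon)2^qn\,h(d/n)$ and $d':=\min\{d,\lfloor(1-\varepsilon/4)n/2\rfloor\}$. By concavity, $h(d'/n)\ge(1-\varepsilon/3)h(d/n)$. Hence we can choose a large integer $W$ and then a small $\eta>0$, both depending only on $\varepsilon$, such that
$$\frac W{W-2}(1+\eta)^W\,\bar m\le(1-\varepsilon/4)\,2^qn\,h(d'/n).\tag{1}$$
Take $K$ and the functions $w_{z,y}$ from Proposition 4.2, applied with $\varepsilon/4$, $\eta$, $a$, and distance $d'$. For $q\ge4K$ we have $d'\ge Kn/q$, as required.

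Cut the stream into batches $\mathcal B_1,\dots,\mathcal B_R$, where $R:=n^a$, of independent Poisson lengths with mean $\bar m/(W-2)$. Let $\mu_0$ be their constant intensity. W.h.p. no batch is empty and any $W-1$ consecutive batches contain more than $m$ clauses. Then every window meets at most $W$ batches.

It therefore suffices to find $y_1,\dots,y_R$, with consecutive ones at distance $d'$, such that $y_j$ satisfies all $\mathcal B_i$ with $j-W<i\le j$. Indeed, we can then use $y_j$ in every stage whose last clause lies in $\mathcal B_j$.

For $0\le j\le R$, define a distribution $P_j$ on batch sequences as follows. Start at $y_0=0$. For $k=1,\dots,j$, choose $y_k$ uniformly at distance $d'$ from $y_{k-1}$. Given this walk, draw the batches independently, with $\mathcal B_i$ having intensity
$$\mu_0\prod_{k=i}^{\min\{j,\,i+W-1\}}w_{y_{k-1},y_k}.$$
Then $P_0$ is the true distribution, and under $P_R$ the desired assignments exist with probability one.

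To compare $P_{j-1}$ with $P_j$, condition on $y_0,\dots,y_{j-1}$. Only the batches with $j-W<i\le j$ are affected. Their intensities $\mu_i$ under $P_{j-1}$ sum pointwise to at most the constant $\mu:=W(1+\eta)^W\mu_0$. By (1), Proposition 4.2 applies to $\mu$.

Consider the random map that takes a formula and independently puts each copy of a clause $C$ into batch $i$ with probability $\mu_i(C)/\mu$, discarding it with the remaining probability. It maps $\mathrm{Po}(\mu)$ to the distribution of the affected batches under $P_{j-1}$. It maps $\mathbb E_y\mathrm{Po}(\mu w_{y_{j-1},y})$ to their distribution under $P_j$. A random map does not increase total variation distance, so $P_{j-1}$ and $P_j$ are at distance $O(n^{-a-1})$. Summing over $j$, we find that $P_0$ and $P_R$ are at distance $O(1/n)$. ∎

**Remark 4.5.** The proof is not algorithmic. Computing even $f_1$ at these densities means solving random $q$-SAT beyond the algorithmic barrier.

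## 5 One Allowed Change: An Efficient Algorithm

Finally, we show that a single change per stage suffices below the algorithmic barrier.

**Theorem 5.1.** *Let $\varepsilon\in(0,1)$, $a\in\mathbb N$, and $q\ge q_0(\varepsilon,a)$. Let $m\le(1-\varepsilon)2^qn\omega$ and $N\le n^a$. There are randomized polynomial-time algorithms that w.h.p. compute a solution to $\Phi(n,m,N)$*

1. *with $d=1$, looking at most $6n$ clauses ahead, and*
2. *with $d=O(\log n)$, looking at no future clause.*

The idea is to repair a falsified clause by flipping a variable on which no other clause depends. Every inspected variable is then locked, so the clauses seen during the inspection normally need no further attention. The rare clauses that cannot be repaired in this way receive several variables and are satisfied by a matching.

### 5.1 The Algorithm

Let $\mu:=2n$ for part 1 and $\mu:=n^{-a-1}$ for part 2. Cut the stream into $R:=2n^a/\mu+2$ *rounds* of independent $\mathrm{Poisson}(\mu)$ lengths. Put
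$$T:=\lfloor(1-\varepsilon/2)2^qn\omega/\mu\rfloor,\qquad g:=\lceil q^{1-\varepsilon/8}\rceil,\qquad r:=2a+5 .$$
A *period* is an interval of at most $T$ rounds.

**Reading.** We view the input as a table whose entry $(k,C)$ is the number of copies of $C$ in round $k$. The entries are independent Poisson variables. The first *read* of an entry returns these copies. Every later read returns an independent Poisson number of artificial copies, with the same mean. Thus all reads are independent, even when chosen adaptively. Copies returned together are listed in random order. From then on they are *tracked*, whether real or artificial.

**State.** We maintain an assignment, initially all zero. Each variable is *open* (as it is initially), *locked*, or *reserved*. A literal is *firm* if it is true and its variable is not reserved.

A tracked clause can be *attached* to a locked variable, or it can be *loose*. A loose clause receives $r$ of its positions as *picks*, and one true literal as its *witness*.

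A variable last locked or reserved in round $k$ becomes open after round $k+T-1$. A clause last attached or made loose in round $k$ is dropped at the same time.

**Subroutines.** In round $k$, we use two operations on a variable $x$.

- **Probe**$(x)$, for $x$ not reserved: Read all entries $(k',C)$ with $k-T<k'\le k$ such that the true literal of $x$ is the only firm literal in $C$. This literal may occur in $C$ more than once.
- **Test**$(x)$: If $x$ is not open, fail. Otherwise call Probe$(x)$. If it returns no clause, succeed. If it returns clauses, lock $x$, attach them to $x$, and fail.

A position of a tracked clause is *used* once it has been tested or picked. In a clause returned by Probe$(x)$, the first occurrence of the true literal of $x$ also counts as used. We always take unused positions from left to right.

**Algorithm 1 (round $k$).**

1. Read all entries $(k,C)$ such that $C$ has no firm literal. Call the returned clauses *new*.
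2. For each new clause $C$, test the variables at up to $g$ positions, stopping at the first success. On success, make the literal at that position true, lock its variable, and attach $C$ to it. If there is no success, make $C$ loose.
3. *Serve* each loose clause $C$ not yet served, in the order in which they became loose:
   - Test the variables at up to $g$ unused positions, stopping after $r$ successes. Each successful position becomes a pick, and its variable is reserved at once.
   - While $C$ has fewer than $r$ picks, take an unused position as a *forced* pick, and let $x$ be its variable. If $x$ is not reserved, call Probe$(x)$, and make the returned clauses and all clauses attached to $x$ loose, with the true literal of $x$ as their witness. In either case, reserve $x$.
4. Call two loose clauses adjacent if they have picks on a common variable. Let $\mathcal S$ be the union of the connected components that contain a clause served in this round. While $\mathcal S\ne\emptyset$, find a pick of some $C\in\mathcal S$ whose variable occurs in no other pick and in no witness of a clause in $\mathcal S$. Make its literal true, make it the witness of $C$, and remove $C$ from $\mathcal S$.

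The algorithm *gives up* if Step 4 finds no such pick. It also gives up as soon as, within one period, more than $2n\omega$ clauses are new or more than $n/q^2$ clauses become loose.

For large $q$, a clause uses at most $2g+r+1\le q$ positions. Since $q$ is fixed, the table has polynomial size and the algorithm can be run in polynomial time.

### 5.2 Analysis

**Lemma 5.2.** *Unless the algorithm has given up, all clauses of rounds $k-T+1,\dots,k-1$ are satisfied throughout round $k$. At the end of round $k$, its own clauses are satisfied as well.*

*Proof.* A literal ceases to be firm only immediately after a probe of its variable. Together with Step 1, this implies that the clause of every unread entry of the last $T$ rounds has a firm literal. A clause whose entry has been read remains tracked at least until its round is no longer among the last $T$. So it suffices to consider tracked clauses.

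An attached clause has a true literal on a locked variable. That variable keeps its value until the clause is dropped or made loose, and in the latter case the literal becomes its witness. The variables of all picks and witnesses are reserved, so only Step 4 can flip them.

Suppose that Step 4 flips the variable $x$ of a pick of $C$. Then $x$ carries no witness, for the following reasons.

- For the clauses still in $\mathcal S$, this holds by the choice of the pick.
- A clause removed from $\mathcal S$ earlier received a witness whose variable occurs in no pick of $C$.
- Any other loose clause was served in an earlier round. Its witness is one of its own picks, and it is not adjacent to $C$.

Hence witnesses stay true. The only tracked clauses that are neither attached nor have a witness are new clauses of the current round, and none of these remains at the end of the round. ∎

For the probabilistic analysis, we reveal only what determines the course of the algorithm. For Step 1, this is the number of new clauses. For a probe inside a test, it is whether any clause is returned. The number of these clauses is revealed only if they become loose. For each individual clause, we reveal only its used positions and their literals.

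Given this history, the unused positions are independent. Each is uniform on the literals that were not firm when its clause was returned, together with the probed literal if the position follows that literal's first occurrence. This set contains all $n$ literals that were false at that time. We obtain the following.

**Observation 5.3.** *Given the history, an unused position contains any fixed variable with probability at most $2/n$.*

A *job* is the handling of one clause in Step 2 or Step 3.

**Lemma 5.4.** *W.h.p. neither bound per period is exceeded. Moreover, for every round and all $j,z$, the first $j$ jobs from the start of that round make at least $z$ clauses loose with probability at most $\exp(j/q^3-z)$.*

*Proof.* Until the algorithm gives up, at most $rn/q^2$ variables are reserved. A job changes the status of at most $g+r$ variables. So, for large $q$, at most $(g+r)(2n\omega+n/q^2)\le n/4$ variables are not open.

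Given the history, Step 1 returns a Poisson number of clauses with mean at most $\mu2^{-q}(1+r/q^2)^q$. The number of new clauses in a period is therefore dominated by $\mathrm{Poisson}(n\omega)$. It exceeds $2n\omega$ with probability $e^{-\Omega(n)}$.

A probe returns a Poisson number of clauses with mean at most
$$T\mu\cdot\frac q{2n}\Bigl(\frac{n+rn/q^2+1}{2n}\Bigr)^{q-1}\le(1-\varepsilon/4)\ln q .$$
By Observation 5.3, a tested variable is open with probability at least $1/2$. Hence every test succeeds with conditional probability at least $q^{-1+\varepsilon/4}/2$. By the Chernoff bound, a job runs out of its $g$ tests before reaching the required number of successes with probability at most $\pi:=\exp(-q^{\varepsilon/8}/16)$.

Let $X$ be the number of clauses that a job makes loose. Then $X=0$ unless the job runs out of tests. In Step 2 we have $X\le1$. In Step 3, each of the at most $r$ forced picks contributes at most the result of one probe and the clauses attached to one variable.

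The number of attached clauses is either at most one, or it is an unrevealed Poisson variable conditioned to be positive. In both cases it is dominated by $1+\mathrm{Poisson}(\ln q)$. Since $\mathbb Ee^{\mathrm{Poisson}(\ln q)}\le q^2$, we get, for large $q$,
$$\mathbb E[e^X\mid\text{history}]\le1+\pi\,(eq^4)^r\le1+q^{-3}.$$
Multiplying over $j$ jobs and applying Markov's inequality proves the second claim.

If the bound on loose clauses is exceeded in some period, then this happens within its first $2n\omega+n/q^2\le n$ jobs. By the second claim, this has probability at most $\exp(n/q^3-n/q^2)$. A union bound over the polynomially many periods finishes the proof. ∎

**Lemma 5.5.** *W.h.p. Step 4 always finds a pick.*

*Proof.* Number the loose clauses in the order of service. There are $O(n^a)$ of them, and those tracked at any one time have numbers in an interval of length $M:=\lfloor n/q^2\rfloor$.

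Fix a set $S$ of $s$ numbers. Call a pick of a clause in $S$ a *repeat* if it is forced and its variable occurs in an earlier pick of a clause in $S$. By Observation 5.3, each of the $rs$ picks is a repeat with conditional probability at most $2rs/n$. Hence
$$\Pr[S\text{ has at least }j\text{ repeats}]\le2^{rs}(2rs/n)^j.\tag{2}$$
Consider all nonempty sets $S$ that lie in an interval of length $M$. The probability that one of them has at least $(a+2)|S|$ repeats is at most
$$O(n^a)\sum_{s=1}^M\Bigl(\frac{eM}s\Bigr)^s2^{rs}\Bigl(\frac{2rs}n\Bigr)^{(a+2)s}\le O(n^a)\sum_{s=1}^M2^{-s}\Bigl(\frac sn\Bigr)^{(a+1)s}=O(1/n).$$
Here we used that $q$ is large and that $(s/n)^s\le1/n$ for $1\le s\le n/e$.

Assume that there is no such set, and consider $\mathcal S$ at some moment of Step 4, with $s:=|\mathcal S|$. The variable of a pick remains reserved while its clause is tracked, whereas unforced picks are made on open variables. So every pick in $\mathcal S$ that shares its variable with an earlier pick in $\mathcal S$ is a repeat. Consequently, fewer than $2(a+2)s$ picks share their variable with another pick. As $r=2a+5$, more than $s$ picks remain, and the witnesses exclude at most $s$ of them. ∎

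**Lemma 5.6.** *For $\mu=n^{-a-1}$, w.h.p. every round contains at most one clause and makes $O(\log n)$ flips.*

*Proof.* The first claim fails with probability at most $R\mu^2=O(1/n)$. Suppose it holds, so that each round has at most one new clause. Let $z:=\lceil(4a+6)\ln n\rceil$.

If at least $z$ clauses become loose in a round, then the round has a $(z+1)$st job. So its first $z$ jobs made at least $z$ clauses loose. By Lemma 5.4, this happens in some round with probability at most $Re^{-z/2}=o(1)$.

Otherwise, at the start of Step 4, the set $\mathcal S$ consists of at most $z$ consecutively numbered clauses served in this round and of $j$ older clauses. Every component contains one of the former, so $\mathcal S$ has at least $j$ repeats. If $j\ge z$, then $|\mathcal S|\le2j$. By (2), the probability that this ever happens is at most
$$O(n^a)\,z\sum_{j\ge z}\Bigl(\frac{eM}j\Bigr)^j4^{rj}\Bigl(\frac{4rj}n\Bigr)^j\le O(n^a)\,z\sum_{j\ge z}2^{-j}=o(1).$$
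Thus Step 4 makes at most $2z$ flips, and Step 2 makes at most one. ∎

*Proof of Theorem 5.1.* By Lemmas 5.4 and 5.5, w.h.p. the algorithm does not give up. For large $q$ we have $(T-2)\mu\ge(1-3\varepsilon/4)2^qn\omega$. So, by Poisson tail bounds, w.h.p. any $T-2$ consecutive rounds contain at least $m$ clauses, and the first $R-1$ rounds cover $C_1,\dots,C_N$.

*Part 1.* W.h.p. every round has between $n$ and $3n$ clauses. Every round makes at most $2n\omega+n/q^2\le n$ flips. Suppose that the last clause of $\phi_t$ is the $i$th clause of round $k$. Let $f_t$ be the assignment after the first $i$ flips of round $k+1$, or after all of them if there are fewer.

By Lemma 5.2, $f_t$ satisfies rounds $k-T+2,\dots,k$, and these contain $\phi_t$. The stage ending with the last clause of round $k$ has received all flips of round $k+1$. Hence consecutive assignments differ in at most one variable. The lookahead is at most two rounds, that is, at most $6n$ clauses.

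*Part 2.* Let $f_t$ be the assignment at the end of the round containing the last clause of $\phi_t$. It satisfies $\phi_t$ by Lemma 5.2. Empty rounds make no flips, so Lemma 5.6 gives the claim. ∎

*Proof of Theorem 1.1.* For $Kn/q\le d\le n/2$, use Theorem 3.1(1) and Theorem 4.1, with the larger of the two constants $K$.

For small $d$, note that $\omega\le h(1/q)\le\omega+1/q$. Choose $c\le1$ with $(1+\varepsilon/2)\psi(c)\le1+\varepsilon$. Apply Theorem 3.1(2) with $\beta=c$ and Theorem 5.1(1), both with $\varepsilon/2$ in place of $\varepsilon$.

Finally, let $N\le(1-\varepsilon)N^*$. Then w.h.p. one assignment satisfies the entire stream. This is known [2], and it also follows from Theorem 4.1 with $m=N$, $d=\lfloor n/2\rfloor$, and $\varepsilon/2$. ∎

**Remark 5.7.** Let $d=\lfloor\beta n/q\rfloor$ for a constant $\beta>0$, let $q$ be large, and let $(1+\varepsilon)N^*\le N\le n^a$. Theorems 3.1(2) and 5.1 place the critical density between $(1-\varepsilon)2^q\omega$ and $(1+\varepsilon)\psi(\beta)2^q\omega$. We do not close this gap.

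**Remark 5.8.** Some bound on $N$ is necessary in the positive results. If $N\ge n^{2q}$, then w.h.p. the stream contains consecutive clauses $(x\vee\dots\vee x)$ and $(\lnot x\vee\dots\vee\lnot x)$. For $m\ge2$, some stage is then unsatisfiable.

## 6 Conclusion

For large $q$ and long streams of polynomial length, the two critical densities of random $q$-SAT are the two ends of one multistage threshold curve. With few allowed changes, solutions exist only up to the algorithmic barrier, and up to there they can be found efficiently. As $d$ grows beyond $n/q$, the threshold rises to the single-stage satisfiability threshold.

Three questions remain open.

1. For $d=\beta n/q$, is the factor $\beta/(1-e^{-\beta})$ of Theorem 3.1 tight? We conjecture that it is. Construction 4.4 does not reach it, because the probabilities $p_j(u)$ need not be small in this range.
2. Can an algorithm without lookahead reach the threshold with $o(\log n)$ changes per stage?
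3. How many changes does the sliding-window model require for small $q$, in particular for Multistage 2-SAT?

## References

[1] D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. *FOCS*, 2008.

[2] D. Achlioptas and Y. Peres. The threshold for random $k$-SAT is $2^k\log2-O(k)$. *J. Amer. Math. Soc.* 17, 2004.

[3] G. Bresler and B. Huang. The algorithmic phase transition of random $k$-SAT for low degree polynomials. *FOCS*, 2021. arXiv:2106.02129.

[4] A. Coja-Oghlan. A better algorithm for random $k$-SAT. *SIAM J. Comput.* 39, 2010.

[5] T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd edition, Chapter 11. Wiley, 2006.

[6] J. Ding, A. Sly, and N. Sun. Proof of the satisfiability conjecture for large $k$. *Ann. of Math.* 196, 2022.

[7] D. Eisenstat, C. Mathieu, and N. Schabanel. Facility location in evolving metrics. *ICALP*, 2014.

[8] V. Feldman, W. Perkins, and S. Vempala. On the complexity of random satisfiability problems with planted solutions. *STOC*, 2015.

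[9] T. Fluschnik. A multistage view on 2-satisfiability. arXiv:2011.02325, 2020.

[10] T. Fluschnik and P. Kunz. Bipartite temporal graphs and the parameterized complexity of multistage 2-coloring. arXiv:2111.09049, 2021.

[11] A. Gupta, K. Talwar, and U. Wieder. Changing bases: multistage optimization for matroids and matchings. *ICALP*, 2014.

[12] B. Haeupler, S. Mitrović, S. Ramachandran, W.-H. Sheu, and R. Tarjan. Dynamic construction of the Lovász Local Lemma. arXiv:2604.20836, 2026.

[13] B. Huang and M. Sellke. Strong low degree hardness for stable local optima in spin glasses. arXiv:2501.06427, 2025.

[14] F. Krzakala and L. Zdeborová. Hiding quiet solutions in random constraint satisfaction problems. *Phys. Rev. Lett.* 102, 2009.

[15] C. Wang, Y. Yin, Y. Yu, and Y. Zhang. Single-variable connectivity in random $k$-SAT. arXiv:2611.05981, 2026.

[16] A. S. Wein. Optimal low-degree hardness of maximum independent set. *Math. Stat. Learn.* 4, 2022.
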